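# Every Transient Excites a Generic Power System without Fixed Modes: Rotor Axis Observers for a Salient Pole Generator with Unknown Parameters and Field Voltage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive observers for power systems with Phasor Measurement Units (PMUs) are proved to converge under an excitation condition on the recorded signals. In this paper we derive that condition from the model. We consider polynomial differential-algebraic models with any number of machines, and assume that no mode of the linearization is independent of the inertia and damping of one chosen machine. For almost all values of these two constants, we prove that a polynomial relation that holds on a time interval of *any* transient, meaning a nonconstant solution that comes arbitrarily close to the equilibrium, holds identically. A polynomial regressor is therefore interval exciting along every transient or along none.

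We apply this to a lossy, salient, fourth-order generator whose field voltage is not measured. The generator feeds a linear inductive grid and has a linear excitation system of order at least three, both unknown. Any piece of any transient, with the mechanical power known up to an offset, determines the rotor axis, the speed, the inertia, the damping, the stator resistance and all quadrature-axis parameters. The dependence on measurement errors is Lipschitz. When the swing equation and the initial speed are known, we give an explicit recursive observer.

**Index Terms.** Dynamic state estimation, interval excitation, identifiability, synchronous generator.

## I. Introduction

Dynamic state estimation is meant to serve both the monitoring of generators and the calibration of their models [6]. Several observers with convergence proofs are now available for third- and fourth-order models [1]–[5]. Their common strategy is to derive a regression equation and solve it with Dynamic Regressor Extension and Mixing (DREM) [7]. For this to work the regressor must be at least *interval exciting* (IE) [8], and suitable estimators need no more excitation than that [9].

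In those designs excitation is a hypothesis on the trajectory. A grid operator cannot enforce it, because the available record is the free response to whichever fault has occurred. Bobtsov, Ortega, Lorenz-Meyer and Schiffer [1] display the resulting trade-off. Their first observer assumes IE. Their second uses neither an IE hypothesis nor the field voltage, but it needs the machine parameters. This leads to the question studied here: *does a power system excite itself enough, after every disturbance, for the parameters to be dispensed with as well?*

The existing results that we know of do not answer it.

- The identifiability analyses in [10], [11] are local and are evaluated on chosen scenarios. The algebraic rank test of [12] applies along trajectories on which certain denominators do not vanish.
- Structural identifiability [13] concerns sufficiently general trajectories. A list of contingencies with variable clearing times produces a set of initial conditions of measure zero, about which a statement for almost all initial conditions says nothing.
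- The single-trajectory criteria of [14] require the orbit to avoid confinement to certain subspaces. Those of [15] rest on chaos or on the absence of semi-invariants. For a stable grid, the absence of such confinement is what has to be proved.

For a linear model the answer is negative, since a transient may contain a single mode. We show that the nonlinear model behaves differently. The contributions are the following.

1. Suppose the linearization has no fixed modes, and the inertia and damping of one machine avoid a set of measure zero. Then *every* transient satisfies only those polynomial relations that hold identically (Proposition 1). IE thus becomes a property of the model, shared by all transients (Proposition 2).
2. Under an additional structural assumption on the grid and the exciter, the second problem of [1] is solved with unknown electrical parameters (Proposition 3), and with unknown mechanical parameters as well (Proposition 4). No excitation hypothesis is made beyond the occurrence of a transient. The angle is recovered modulo $\pi$, and the voltage $E_q'$ requires $X_d'$. Neither restriction can be removed when the field voltage is arbitrary.

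In geometric language, Proposition 1 says that every transient is Zariski dense. Results of this type are known for vector fields *all* of whose coefficients are generic [16]–[18]. From that literature, and from [19], we borrow the strategy of studying invariant varieties at a nonresonant equilibrium whose eigenvalues are permuted by a Galois group. Those theorems do not apply here, because the vector field is highly structured and only two of its coefficients are generic. The new point is that the inertia and the damping of a single shaft suffice.

Section II presents the model. Section III contains the excitation result, and Sections IV and V the two observers. Examples are given in Section VI and conclusions in Section VII.

## II. Power System Model and PMU Measurements

### A. Differential-algebraic model

Choose one machine, with rotor angle $\delta$, speed deviation $\omega$, inertia $H$ and damping $D$. As in [1], put $a_0=D\omega_0/(2H)$ and $b_0=\omega_0/(2H)$, where $\omega_0$ is the synchronous speed. The whole system, controllers included, is written as

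$$
\begin{aligned}
\dot\omega&=-a_0\omega+b_0P(\xi,v),\\
\dot\xi&=g_0(\xi,v)+\omega\,g_1(\xi,v),\\
0&=h(\xi,v).
\end{aligned}\tag{1}
$$

The state is $x=\mathrm{col}(\omega,\xi)\in\mathbb R^N$, and $v$ collects the algebraic variables. The first entry of $\xi$ is $\delta$, and the first entry of $g_1$ equals one.

Some states, among them $\delta$, are angles. The *basic variables* are the sines and cosines of the angles, the other states, and the entries of $v$. The maps $P,g_0,g_1,h$ are real polynomials in the basic variables other than $\omega$, and they do not depend on $(a_0,b_0)$.

This form covers the usual phasor models [20]: salient machines with damper windings, lossy lines, constant impedance, current and power loads, voltage regulators, stabilizers and governors. A voltage magnitude is an algebraic variable with a quadratic constraint. Switchings and limiters are not part of (1), which describes the motion after they have ceased to act.

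Fix an equilibrium $(x^*,v^*)$ with $\omega^*=0$ and $\det h_v\ne0$, where $h_v=\partial h/\partial v$. Let $\mathcal M$ be the connected component of $\{h=0,\ \det h_v\neq0\}$ that contains it. On $\mathcal M$ the state $x$ is a local coordinate and (1) is an analytic vector field. We denote its Lie derivative by $L$.

**Definition 1.** A *transient* is a nonconstant solution in $\mathcal M$ whose closure contains the equilibrium. A *signal* is a function on $\mathcal M$ given by a complex polynomial in the basic variables and $1/\det h_v$.

Every nonconstant solution in $\mathcal M$ that converges to the equilibrium is a transient, but stability is not assumed. The signals form a ring $\mathcal S$, closed under $L$ and under the partial derivatives $\partial/\partial x_i$. A signal is determined by its Taylor series at $x^*$.

The Jacobian at the equilibrium and its characteristic polynomial are

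$$
J=\begin{bmatrix}-a_0&b_0c^\top\\ g&A\end{bmatrix},\qquad
\chi(s)=(s+a_0)d(s)-b_0n(s),
$$

where $d(s)=\det(s-A)$ and $n(s)=c^\top\mathrm{adj}(s-A)g$.

**Assumption 1** (No fixed modes). The triple $(A,g,c^\top)$ is controllable and observable. Equivalently, $d$ and $n$ are coprime, or $J$ and $A$ have no common eigenvalue.

This says that no eigenvalue of $J$ is independent of $(H,D)$. The Appendix shows that it holds for almost all time scales of the state equations when $J$ is nonsingular and its graph is strongly connected.

Let $\mathbb K$ be the field generated over $\mathbb Q$ by the coefficients of $P,g_0,g_1,h$ and the equilibrium values of the basic variables. It is countable, and it contains all Taylor coefficients of the basic variables in powers of $x-x^*$.

**Assumption 2** (Generic shaft). The numbers $a_0$ and $b_0$ are algebraically independent over $\mathbb K$.

With all other data fixed, this excludes countably many algebraic curves in the $(H,D)$ plane, which is a set of measure zero.

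### B. The monitored generator and its measurements

This subsection is needed only for the observers. The chosen machine is now the fourth-order generator of [1]. Angles are taken relative to a reference $\delta_r$, with $\dot\delta_r=\omega_r$. The reference is an infinite bus or another machine.

Let $V,I\in\mathbb C$ be the terminal phasors. Put $z=e^{j\delta}$, $V\bar z=V_q-jV_d$, $I\bar z=I_q-jI_d$ and $P_t=\mathrm{Re}(V\bar I)$. The dynamics are

$$
\begin{aligned}
\dot\delta&=\omega-\omega_r,\\
\dot\omega&=-a_0\omega+b_0P,\qquad P=P_m-P_t-R|I|^2,\\
T_{d0}'\dot E_q'&=E_f-E_q'-(X_d-X_d')I_d,\\
\dot E_d'&=-a_2E_d'+b_2I_q,
\end{aligned}\tag{2}
$$

with $a_2=1/T_{q0}'$ and $b_2=(X_q-X_q')/T_{q0}'$. All reactances and time constants are positive. With $Z=R+jX_q'$, the stator equations read

$$
W:=V+ZI=(\rho-jE_d')z,\qquad \rho:=E_q'+(X_q'-X_d')I_d.\tag{3}
$$

The PMU delivers $V_a=Ve^{j\delta_r}$ and $I_a=Ie^{j\delta_r}$. The angle to be estimated is $\delta_a=\delta+\delta_r$.

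**Assumption 3** (Structure). The state of (1) consists of $(\delta,\omega,E_q',E_d')$, which obey (2), excitation states $\eta$, governor states and external states $\xi_e$. The quantities $V,I,P_m$ are signals, and the following hold.

(a) The algebraic equations involve no states other than $\delta,E_q',E_d',\xi_e$. They imply (3) and, near the equilibrium,
$$V=E_s+Z_sI.$$
Here $E_s\in\mathbb C$ and the real-linear map $Z_s:\mathbb C\to\mathbb C$ are analytic functions of $\xi_e$ alone. Moreover $E_s\neq0$, and $\mathrm{Im}(\bar IZ_sI)\ge0$ for all $I\in\mathbb C$.

(b) The speed $\omega_r$ depends only on $\xi_e$, and $\dot\xi_e$ does not involve $\omega$.

(c) The excitation system is $\dot\eta=A_e\eta+u_e$, $E_f=c_e^\top\eta$, with $c_e$, $A_e^\top c_e$ and $(A_e^\top)^2c_e$ linearly independent. The state $\eta$ occurs nowhere else in (1), and in particular not in the vector of signals $u_e$.

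Item (a) describes a linear network, possibly with other salient machines, that looks inductive from the terminals. Item (c) asks that the regulator, exciter and stabilizer together have at least three states observable from $E_f$. The observers know nothing about $E_s,Z_s,A_e,c_e,u_e$ or $N$.

### C. Problem formulation

**P1** (Excitation). Decide which regressors are IE along which transients. A regressor $\psi$ is IE on $[t_1,t_2]$ if $\int_{t_1}^{t_2}\psi\psi^\top dt>0$.

**P2** (Unknown electrical parameters). Reconstruct $\delta_a,\omega,E_d'$ from $V_a,I_a,P_m$, without knowing $E_f$, the reactances or the time constants.

**P3** (Unknown electrical and mechanical parameters). Do the same when $H,D,R$ are also unknown and only $u_1=P_m-p$ is measured, with $p$ an unknown constant.

If $P_m$ is constant, P3 requires no input measurement. All time intervals below have positive length.

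*Remark 1.* The substitution $(\delta,E_q',E_d',E_f)\mapsto(\delta+\pi,-E_q',-E_d',-E_f)$ leaves the measurements unchanged. We call it the *flip*. It is resolved by knowing the sign of $\rho$ at one instant. Furthermore, any values of $X_d,X_d',T_{d0}'$ fit the data if $E_q'$ is defined by (3) and $E_f$ by (2). These three parameters therefore cannot be identified without information on $E_f$. When $X_d'$ is known, $E_q'$ follows from the angle and (3).

## III. Excitation Along Every Transient

Assumptions 1 and 2 are in force throughout this section. Lemma 1 shows that the modes are algebraically indistinguishable from one another. Lemma 2 shows that a motion in a single mode does not lie on an algebraic curve. Lemma 3 combines the two facts to show that such a motion satisfies no algebraic relation at all.

### A. Preliminary lemmata

**Lemma 1.** *The eigenvalues $\lambda_1,\dots,\lambda_N$ of $J$ are simple and linearly independent over $\mathbb Q$. Any ordered pair of distinct eigenvalues is mapped to any other such pair by a field automorphism of $\mathbb C$ that fixes $\mathbb K(a_0,b_0)$.*

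*Proof.* Let $f=n/d\in\mathbb K(s)$. By coprimeness no eigenvalue $\lambda$ is a zero of $d$, so $\lambda+a_0=b_0f(\lambda)$. A multiple eigenvalue would also satisfy $b_0f'(\lambda)=1$. Then $a_0,b_0\in\mathbb K(\lambda)$, contrary to Assumption 2.

For distinct eigenvalues $\lambda,\lambda'$ we have
$$
b_0=\frac{\lambda-\lambda'}{f(\lambda)-f(\lambda')},\qquad a_0=b_0f(\lambda)-\lambda.\tag{4}
$$
Hence $\lambda$ and $\lambda'$ are algebraically independent over $\mathbb K$. Any two ordered pairs are therefore related by a $\mathbb K$-isomorphism of the fields they generate. By (4) this isomorphism fixes $a_0$ and $b_0$. Like every isomorphism between countable subfields, it extends to an automorphism of $\mathbb C$. In particular, $\chi$ is irreducible over $\mathbb K(a_0,b_0)$ and its Galois group is doubly transitive.

Suppose $\sum m_l\lambda_l=0$ with rational $m_l$. Averaging over the elements of the Galois group that fix $\lambda_i$ gives
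$$
(m_i-\bar m_i)\lambda_i+\bar m_i\,\mathrm{tr}J=0,
$$
where $\bar m_i$ is the mean of the $m_l$ with $l\ne i$. Since $N\ge2$, we have $\lambda_i\notin\mathbb K(a_0,b_0)$. Also $\mathrm{tr}J=\mathrm{tr}A-a_0\neq0$. It follows that $m_i=\bar m_i=0$. ∎

There are thus no resonances. By Poincaré's formal linearization theorem [21], there is a unique formal power series $x-x^*=\Phi(y)$, with linear part
$$\sum_i\mathrm{col}\big(1,(\lambda_i-A)^{-1}g\big)\,y_i,$$
that transforms (1) into $\dot y_i=\lambda_iy_i$. Its convergence is not needed. For $F\in\mathcal S$, let $F^\sharp\in\mathbb C[[y]]$ be $F$ written in these coordinates. Then
$$
(LF)^\sharp=\sum_i\lambda_iy_i\,\frac{\partial F^\sharp}{\partial y_i}.\tag{5}
$$
The $i$-th *modal curve* is the restriction of $\Phi$ to the $y_i$-axis.

**Lemma 2.** *On each modal curve, the series $\omega$ and $\sin(\delta-\delta^*)$ are algebraically independent over $\mathbb C$.*

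*Proof.* Put $\mu=\lambda_i/a_0$, $\alpha=1/a_0$, $\beta=b_0/a_0^2$, $w=\omega/a_0$ and $\tau=y_i/a_0$. With $v$ eliminated, the modal curve satisfies
$$
\mu\tau\frac{dw}{d\tau}=-w+\beta P(\xi),\qquad
\mu\tau\frac{d\xi}{d\tau}=\alpha g_0(\xi)+wg_1(\xi).\tag{6}
$$
The Jacobian of the right-hand side is
$$
\tilde J=\begin{bmatrix}-1&\beta c^\top\\ g&\alpha A\end{bmatrix},
$$
which is similar to $J/a_0$. The polynomial $\tilde\chi(s,\alpha,\beta)=\det(s-\tilde J)$ is monic in $s$ and, by Lemma 1, irreducible over $\mathbb K(\alpha,\beta)$. Every polynomial over $\mathbb K$ that vanishes at $(\mu,\alpha,\beta)$ is therefore a multiple of $\tilde\chi$. Since $\tilde\chi(s,0,0)=(s+1)s^{N-1}$, it also vanishes at $(-1,0,0)$.

Let $\mathcal R\subset\mathbb C$ be the ring of values at $(\mu,\alpha,\beta)$ of the rational functions over $\mathbb K$ whose denominator is nonzero at $(-1,0,0)$. By the previous paragraph, the substitution
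$$(\mu,\alpha,\beta)\mapsto(-1,0,0)$$
is a well-defined ring homomorphism $\mathcal R\to\mathbb K$.

The first Taylor coefficient of $(w,\xi-\xi^*)$ is $\mathrm{col}(1,(\mu-\alpha A)^{-1}g)$. For $m\ge2$, the $m$-th coefficient is $(m\mu-\tilde J)^{-1}$ times a polynomial over $\mathbb K$ in $\alpha,\beta$ and the earlier coefficients. The substitution sends $\det(\mu-\alpha A)$ to $(-1)^{N-1}$ and $\det(m\mu-\tilde J)$ to $(1-m)(-m)^{N-1}\ne0$. So all coefficients lie in $\mathcal R$.

After the substitution, (6) gives $w=\tau$ and $\delta-\delta^*=-\tau$. The functions $\tau^l\sin^m\tau$ are linearly independent. Hence, for any finite set of monomials $w^l\sin^m(\delta-\delta^*)$, some maximal minor of their matrix of Taylor coefficients has a nonzero image. That minor is itself nonzero, so the monomials are linearly independent over $\mathbb C$. ∎

**Lemma 3.** *No nonzero signal vanishes on a modal curve.*

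*Proof.* Consider the first modal curve. Let $\mathfrak p$ be the ideal of signals that vanish on it, and suppose $\mathfrak p\neq0$. For $F\in\mathfrak p$ define the transversal gradient
$$
\nu(F)=\Big(\frac{\partial F^\sharp}{\partial y_l}(y_1,0,\dots,0)\Big)_{l=2,\dots,N}.
$$
Let $\mathcal N$ be the span of these vectors over the field $\mathbb C((y_1))$ of formal Laurent series.

*Step 1: $\mathcal N\ne0$.* A nonzero element of $\mathfrak p$ has a partial derivative of some order that is nonzero at $x^*$, and so lies outside $\mathfrak p$. Taking one of least order outside $\mathfrak p$, we find $F\in\mathfrak p$ whose gradient is not zero on the curve. The Jacobian of $\Phi$ is invertible and the derivative of $F$ along the curve is zero. Hence $\nu(F)\neq0$.

*Step 2: $\mathcal N$ is spanned by coordinate vectors.* By (5), $\nu(LF)=\mathcal D\nu(F)$, where
$$\mathcal D=\lambda_1y_1\frac{d}{dy_1}+\mathrm{diag}(\lambda_2,\dots,\lambda_N).$$
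Thus $\mathcal D\mathcal N\subset\mathcal N$. Take the reduced echelon basis of $\mathcal N$, and a basis vector $u$ with pivot $u_i=1$. The vector $\mathcal Du-\lambda_iu$ belongs to $\mathcal N$ and is zero in all pivot positions, so it is zero. The coefficient $u_{l,m}$ of $y_1^m$ in $u_l$ therefore satisfies
$$(m\lambda_1+\lambda_l-\lambda_i)\,u_{l,m}=0.$$
By Lemma 1, $u_l=0$ for $l\neq i$.

*Step 3: $\dim\mathcal N=N-1$.* Choose $F\in\mathfrak p$ and $i\ge2$ with $\nu(F)_i\ne0$, and let $l\ge2$. Lemma 1 gives an automorphism $\sigma$ that fixes $\mathbb K(a_0,b_0)$ and $\lambda_1$, and sends $\lambda_i$ to $\lambda_l$.

Let $\sigma$ act on power series coefficient by coefficient. It maps $\mathcal S$ into itself and fixes the vector field. By the uniqueness of $\Phi$, it acts on $\Phi$ by permuting the variables as it permutes the eigenvalues. It therefore sends the coefficients of $y_1^m$ and $y_1^my_i$ in $F^\sharp$ to those of $y_1^m$ and $y_1^my_l$ in $(\sigma F)^\sharp$. So $\sigma F\in\mathfrak p$ and $\nu(\sigma F)_l\ne0$. By Step 2, $\mathcal N$ contains every coordinate vector.

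*Step 4: contradiction.* Let $\mathbb F\subset\mathbb C((y_1))$ be the field generated by the restrictions of the signals to the curve. It is finitely generated over $\mathbb C$. Its transcendence degree therefore equals the dimension over $\mathbb F$ of its space of $\mathbb C$-derivations [22, Ch. VIII, §5].

Given such a derivation $\mathsf d$, put $u_i=\mathsf dx_i$ if $x_i$ is not an angle, and
$$u_i=\cos x_i\;\mathsf d\sin x_i-\sin x_i\;\mathsf d\cos x_i$$
if it is. The identities $\sin^2x_i+\cos^2x_i=1$ and $h=0$ give
$$\mathsf dF=\sum_i\frac{\partial F}{\partial x_i}\,u_i$$
on the curve, first for the basic variables and then for all signals. So $\mathsf d$ is determined by $u$, and $u$ is annihilated by the gradient of every $F\in\mathfrak p$. By Step 3 these gradients have rank at least $N-1$. Hence $\mathbb F$ has transcendence degree at most one, which contradicts Lemma 2. ∎

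### B. Main result

**Proposition 1.** *Consider the system (1) under Assumptions 1 and 2. A signal that vanishes on some time interval along some transient vanishes identically on $\mathcal M$.*

*Proof.* Suppose a nonzero signal $F$ vanishes on such an interval. By analyticity, all the signals $L^mF$, $m\ge0$, vanish along the whole transient, and hence at the equilibrium.

By Lemma 3, for each $i$ the series $F^\sharp$ contains a pure power $y_i^{m_i}$, with $m_i\ge1$. Let $M=\max_i m_i$. By (5), $L$ multiplies the monomial with exponents $(k_1,\dots,k_N)$ by $\sum k_l\lambda_l$, and by Lemma 1 these numbers are distinct. Interpolation therefore gives polynomials $Q_i$ such that the signals $G_i=Q_i(L)F$ satisfy
$$
G_i^\sharp=y_i^{m_i}+O(|y|^{M+1}),\qquad i=1,\dots,N.\tag{7}
$$

Truncate $\Phi$ at degree $M$. The truncation is a local holomorphic change of coordinates, in which (7) holds for convergent series. If $y\neq0$ is small and $y_i$ is its entry of largest modulus, then (7) gives $G_i\neq0$. So the equilibrium is an isolated common zero of $G_1,\dots,G_N$.

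However, all the $G_i$ vanish on the transient, which contains points different from the equilibrium and arbitrarily close to it. This is a contradiction. ∎

### C. Interval excitation of regressors

Let $F$ be a vector of real signals. Let $\psi$ be the output of a finite-dimensional linear time-invariant filter with input $F$ and arbitrary initial state. Write its transfer matrix as $\mathcal H(s)/\pi_f(s)$, where $\pi_f$ is the characteristic polynomial of the filter.

**Proposition 2.** *Consider the system (1) under Assumptions 1 and 2.*

*(i) If the entries of $\mathcal H(L)F$ are linearly independent functions on $\mathcal M$, then $\psi$ is IE on every interval of every transient. Otherwise, a fixed nontrivial combination of the entries of $\psi$ is annihilated by $\pi_f(d/dt)$ along all solutions in $\mathcal M$. In particular, $F$ itself is IE along every transient or along none.*

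*Suppose in addition that $J$ is Hurwitz and that the entries of $F$ are linearly independent.*

*(ii) For each $T>0$ there are $C,\ell>0$ such that, for all $x(0)$ near $x^*$,*
$$\lambda_{\min}\Big(\int_0^TFF^\top dt\Big)\ge C\,|x(0)-x^*|^{\ell}.$$

*(iii) The regressor $F$ remains IE on every interval of every transient under all sufficiently small perturbations of the coefficients of (1) and of $F$. The perturbed system need not satisfy Assumption 2.*

*Proof.* (i) For every initial state of the filter, $\pi_f(d/dt)\psi=\mathcal H(L)F$. If $\psi$ is not IE on an interval, then $\mathbf c^\top\psi=0$ there for some $\mathbf c\neq0$. Proposition 1 then gives $\mathbf c^\top\mathcal H(L)F=0$ on $\mathcal M$. The second statement follows from the same identity.

(ii) The determinant of the integral is analytic in $x(0)$, and by (i) it is positive for $x(0)\ne x^*$. The Łojasiewicz inequality [23] bounds a nonnegative analytic function with at most one zero from below, near that point, by a multiple of a power of the distance to it. The claim follows because the largest eigenvalue is bounded.

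(iii) Take a quadratic Lyapunov function for $J$, centered at the perturbed equilibrium. Fix a sublevel set so small that the function decreases exponentially in it for all small perturbations. Every transient, extended backwards if necessary, meets the boundary of this set.

For the nominal system, $\int_0^1FF^\top dt$ is positive definite for all initial states on the boundary. By compactness this persists under small perturbations. By analyticity, IE on one interval implies IE on all intervals. ∎

*Remark 2.* Proposition 1 applies to derivatives of signals too. A polynomial differential equation satisfied by measured signals during one transient is thus satisfied by all solutions in $\mathcal M$. Likewise, a denominator or a minor in an algebraic observability test such as [12], if it is a nonzero signal, vanishes only at isolated instants of each transient.

## IV. State Observer with Unknown Electrical Parameters

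We write $\partial_\delta$ and $\partial_q$ for the partial derivatives with respect to $\delta$ and $E_q'$.

**Lemma 4.** *Under Assumption 3, the following hold near the equilibrium.*

*(i) The map $Z_s+\hat Z$ is invertible for every $\hat Z\in\mathbb C$ with $\mathrm{Im}\,\hat Z>0$. Moreover, $\partial_q\rho\neq0$.*

*(ii) No nontrivial constant real combination of $I_q$ and $I_d$ is independent of $\delta$.*

*Proof.* (i) Invertibility follows from $\mathrm{Im}(\bar I(Z_s+\hat Z)I)>0$ for $I\neq0$. By (3),
$$(Z_s+Z)\,\partial_qI=\partial_qW=z\,\partial_q\rho.\tag{8}$$
If $\partial_q\rho=0$ at some point, then $\partial_qI=0$ there, and the definition of $\rho$ gives $\partial_q\rho=1$, a contradiction.

(ii) Fix $\xi_e$. The current solves
$$(Z_s+Z_g)I=(E_q'-jE_d')z-E_s,\qquad Z_gI:=ZI-(X_q'-X_d')I_dz.$$
The map $Z_g$ is $\pi$-periodic in $\delta$, and $\mathrm{Im}(\bar IZ_gI)=X_q'I_q^2+X_d'I_d^2$. So the solution extends analytically to all real $(\delta,E_q',E_d')$. A combination that is locally independent of $\delta$ is then globally so.

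Set $E_q'=E_d'=0$. The vector $(I_q,I_d)$ never vanishes, and it changes sign when $\delta$ increases by $\pi$. The constant value of the combination must therefore be zero. The vector then moves continuously along a line through the origin from a point to its negative without vanishing, which is impossible. ∎

Following [1], we copy the swing equation:
$$\dot\delta_c=\omega_c,\qquad \dot\omega_c=-a_0\omega_c+b_0(P_m-P_t-R|I_a|^2).$$
We require $\omega_c(0)=\omega(0)$. This holds with $\omega_c(0)=0$ if the observer is started in synchronous operation. Then $\omega=\omega_c$ and $\delta_a=\delta_c+\theta_0$, with $\theta_0$ constant.

Let $\phi\in\mathbb R^4$ list the real and imaginary parts of $V_ae^{-j\delta_c}$, followed by those of $I_ae^{-j\delta_c}$. For gains $\kappa,\gamma>0$ define

$$
\begin{aligned}
\dot\phi_f&=-\kappa\phi_f+\phi,\qquad \phi_f(0)=0,\\
\psi&=\mathrm{col}\big(\phi-e^{-\kappa t}\phi(0),\ \phi_f\big)\in\mathbb R^8,\\
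\dot\Omega&=e^{-\kappa t}\psi\psi^\top,\qquad \Omega(0)=0,\\
\Delta&=(\mathrm{adj}\,\Omega)_{11}+(\mathrm{adj}\,\Omega)_{22},\\
\dot{\hat\Gamma}&=\gamma\,(\mathrm{adj}\,\Omega-\Delta\hat\Gamma).
\end{aligned}\tag{9}
$$

This is a DREM scheme [7] adapted to a homogeneous regression. To describe the unknown vector, put $n_d=\mathrm{col}(\sin\theta_0,-\cos\theta_0)$, $n_q=\mathrm{col}(\cos\theta_0,\sin\theta_0)$ and

$$
\theta_a=\begin{bmatrix}n_d\\ Rn_d-X_q'n_q\end{bmatrix},\qquad
\theta=\begin{bmatrix}\theta_a\\ (a_2-\kappa)\theta_a-b_2\,\mathrm{col}(0,0,n_q)\end{bmatrix}.
$$

**Proposition 3.** *Let Assumptions 1–3 hold, and let $a_0,b_0,R,P_m$ and $\omega(0)$ be known. Suppose the generator obeys (2), (3) for $t\ge0$, with bounded, piecewise continuous inputs and terminal signals. Suppose that from some time $t_1\ge0$ on, the system follows a transient of (1). Then:*

*(i) For every $t>t_1$, $\Delta(t)>0$ and $\mathrm{adj}\,\Omega(t)=\Delta(t)\,\theta\theta^\top$.*

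*(ii) For every $\hat\Gamma(0)$, the estimate $\hat\Gamma$ converges exponentially to $\theta\theta^\top$.*

*(iii) The matrix $\theta\theta^\top$ determines $X_q,X_q',T_{q0}'$. Up to the flip, it also determines $\delta_a=\delta_c+\theta_0$ and $E_d'=\theta_a^\top\phi$.*

*Proof.* By (3), $\phi$ is a constant invertible linear function of $(E_q',E_d',I_q,I_d)$. In particular $E_d'=\theta_a^\top\phi$ and $I_q=\mathrm{col}(0,0,n_q)^\top\phi$. Filtering the last equation of (2) gives $\psi^\top\theta=0$ for all $t\geq0$, whatever the network does before $t_1$. Hence $\Omega\theta=0$.

Now let $\Omega(t)\mathbf c=0$ with $t>t_1$, so that $\mathbf c^\top\psi=0$ on $(t_1,t)$. Applying $d/dt+\kappa$ yields
$$L\ell_1+\ell_0=0,$$
where $\ell_0,\ell_1$ are linear forms in $(E_q',E_d',I_q,I_d)$, and the map $\mathbf c\mapsto(\ell_0,\ell_1)$ is linear and injective. By Proposition 1, this identity holds on $\mathcal M$.

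The coefficient of $\omega$ in it is $\partial_\delta\ell_1$, so by Lemma 4 the form $\ell_1$ contains no currents. The coefficient of $E_f$ then shows that it does not contain $E_q'$. After subtracting a multiple of $\theta$ from $\mathbf c$, we may assume $\ell_1=0$. Then $\ell_0$ vanishes on $\mathcal M$, and by Lemma 4 it is the zero form.

Thus $\theta$ spans the kernel of the positive semidefinite matrix $\Omega(t)$, and $\mathrm{adj}\,\Omega$ is a positive multiple of $\theta\theta^\top$. Since $|n_d|=1$, the factor is $\Delta$. This proves (i).

The error $\tilde\Gamma=\hat\Gamma-\theta\theta^\top$ obeys $\dot{\tilde\Gamma}=-\gamma\Delta\tilde\Gamma$ for $t>t_1$. The function $\Delta$ is nondecreasing, being a sum of principal minors of a nondecreasing positive semidefinite matrix. This proves (ii).

Finally, $\theta\theta^\top$ gives $\theta$ up to a sign, which corresponds to the flip. The four consecutive pairs of entries of $\theta$ give $\theta_0$, $X_q'$, $a_2$ and $b_2$ in turn. ∎

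## V. State Observer with Unknown Electrical and Mechanical Parameters

We now drop all knowledge of the parameters and of the initial speed. The data are $V_a,I_a,u_1$ on an interval $[t_1,t_2]$. A *candidate* is a real vector
$$
\hat\vartheta=\big(\hat a_0,\hat b_0,\hat p,\hat R,\hat X_q',\hat a_2,\hat b_2,\hat\delta_a(t_1),\hat\omega(t_1)\big),\qquad \hat X_q'>0.
$$
With $\hat Z=\hat R+j\hat X_q'$, it generates the estimates

$$
\begin{aligned}
\dot{\hat\delta}_a&=\hat\omega,\qquad
\dot{\hat\omega}=-\hat a_0\hat\omega+\hat b_0\big(u_1+\hat p-P_t-\hat R|I_a|^2\big),\\
\hat E&=-\mathrm{Im}\big((V_a+\hat ZI_a)e^{-j\hat\delta_a}\big),\qquad
\hat I_q=\mathrm{Re}\big(I_ae^{-j\hat\delta_a}\big),
\end{aligned}\tag{10}
$$

and the residual
$$
\varepsilon(t)=\hat E(t)-\hat E(t_1)+\int_{t_1}^t(\hat a_2\hat E-\hat b_2\hat I_q)\,ds.
$$
No derivative of the data is used. Any machine of the form (2), (3) that reproduces the record, with any field voltage, has zero residual.

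**Proposition 4.** *Let Assumptions 1–3 hold, and let $[t_1,t_2]$ be any interval of any transient.*

*(i) The residual vanishes identically if and only if $\hat\vartheta$ is the true vector, up to a multiple of $\pi$ in the angle. The record thus determines $H,D,R,X_q,X_q',T_{q0}',p$ and $\omega$. It determines $\delta_a$ and $E_d'$ up to the flip.*

*(ii) Fix a compact set of candidates that contains the true one. There is a constant $C$, depending on this set and on the record, with the following property. If the data carry measurable errors bounded by $\epsilon\le1$, every minimizer of $\int_{t_1}^{t_2}\varepsilon^2dt$ over the set lies within $C\epsilon$ of the true vector, the angle being taken modulo $\pi$.*

*Proof.* The true vector and its shifts by multiples of $\pi$ have zero residual. For the converse, assume $\varepsilon=0$. Put $\hat\delta=\hat\delta_a-\delta_r$, $\varpi=\hat\omega-\omega_r$ and $\hat W=V+\hat ZI$.

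*Step 1: the field voltage behaves as a free input.* We work in the field of quotients of complex-valued analytic functions on $(t_1,t_2)$. By Proposition 1, evaluation along the transient embeds the fraction field $\mathcal F$ of $\mathcal S$ in this field, and turns $L$ into $d/dt$. An identity between elements of $\mathcal F$ that holds on the record is therefore an identity of functions of the state.

Let $\mathcal F_0\subset\mathcal F$ be generated over $\mathbb C$ by the basic variables other than $\eta$. Put
$$e_i=L^iE_f,\qquad \mathcal F_1=\mathcal F_0(e_0),\qquad \mathcal F_2=\mathcal F_1(e_1).$$
By Assumption 3,
$$
LF-\frac{e_0}{T_{d0}'}\,\partial_qF\in\mathcal F_0\qquad\text{for all }F\in\mathcal F_0.\tag{11}
$$
Moreover, $e_1-c_e^\top A_e\eta\in\mathcal F_0$ and $e_2-c_e^\top A_e^2\eta\in\mathcal F_1$. By Assumption 3(c), $e_0,e_1,e_2$ are algebraically independent over $\mathcal F_0$. We claim:

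> (∗) If $\varphi$ is algebraic over $\mathcal F_2$ and $\dot\varphi$ is algebraic over $\mathcal F_0(\varphi)$, then $\varphi$ is algebraic over $\mathcal F_0$.

Otherwise, for $i=1$ or $i=2$, $\varphi$ is algebraic over $\mathcal F_i$ but not over $\mathcal F_{i-1}$. Then $e_{i-1}$ is algebraic over $\mathcal F_{i-1}(\varphi)$. Differentiating its minimal polynomial gives $e_i\in\mathcal F_i(\varphi,\dot\varphi)$. This field is algebraic over $\mathcal F_i$, a contradiction.

*Step 2: a formula for the candidate angle.* The equation $\dot\varepsilon=0$ says that
$$
\mathrm{Im}\big(\zeta e^{-j\hat\delta}\big)=0,\qquad
\zeta:=L\hat W+(\hat a_2-j\varpi)\hat W+j\hat b_2I.\tag{12}
$$
By Assumption 3(a), near the equilibrium,
$$
\hat W=BW+C_s,
$$
where
$$B=(Z_s+\hat Z)(Z_s+Z)^{-1},\qquad C_s=(Z-\hat Z)(Z_s+Z)^{-1}E_s.$$
The real-linear map $B$ is invertible, so $\hat W_1:=\partial_q\hat W=(\partial_q\rho)\,Bz\neq0$.

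From (12) we get $\varpi|\zeta|^2=\mathrm{Im}(\dot\zeta\bar\zeta)$. By (10) and Assumption 3(b), $\dot\varpi+\hat a_0\varpi\in\mathcal F_0$. So this is a cubic equation for $\varpi$ over $\mathcal F_2$, with leading coefficient $|\hat W|^2\neq0$. By (∗), $\varpi$ is algebraic over $\mathcal F_0$.

By (11), $\zeta=e_0\hat W_1/T_{d0}'+\zeta_0$ with $\zeta_0$ algebraic over $\mathcal F_0$, so $\zeta\neq0$. The function $U=e^{2j\hat\delta}=\zeta/\bar\zeta$ is algebraic over $\mathcal F_1$ and satisfies $\dot U=2j\varpi U$. By (∗) it is algebraic over $\mathcal F_0$. Comparing the coefficients of $e_0$ in $\zeta=U\bar\zeta$ gives
$$U=\hat W_1\big/\overline{\hat W_1}\in\mathcal F.$$

Consequently $\varpi=LU/(2jU)$ and $\zeta$ belong to $\mathcal F$. The speed equation in (10) and the relation $\zeta=U\bar\zeta$ are then identities of functions of the state. Near the equilibrium, (10) and (12) thus hold with $\hat\delta$ replaced by the analytic function
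$$\Theta(\delta,\xi_e)=\arg(Bz).$$

*Step 3: comparison of the powers of $\omega$.* We have $\hat\omega=\omega_r+L\Theta$. The coefficient of $\omega^2$ in the speed equation gives $\partial_\delta^2\Theta=0$. Since $\partial_\delta\Theta=\det B/|Bz|^2$, the modulus $|Bz|$ does not depend on $\delta$.

The coefficient of $\omega$ in $L\hat E=-\hat a_2\hat E+\hat b_2\hat I_q$ gives $\partial_\delta\hat E=0$. On the other hand, by (3),
$$
\hat E=-\mathrm{Im}\big(\hat We^{-j\Theta}\big)=\frac{E_d'\det B-\mathrm{Im}\big(C_s\overline{Bz}\big)}{|Bz|}.
$$
The term $\mathrm{Im}(C_s\overline{Bz})$ is a combination of $\cos\delta$ and $\sin\delta$ that is constant in $\delta$, so it is zero. Since $B$ is invertible, $C_s=0$. Since $E_s\neq0$, this gives $\hat Z=Z$.

Now $B$ is the identity and $U=z^2$. Hence $\hat\delta=\delta$ modulo $\pi$, and $\hat\omega=\omega$. Subtracting the true equations from those of the candidate leaves the identities
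$$
\begin{aligned}
(\hat a_2-a_2)E_d'&=(\hat b_2-b_2)I_q,\\
(\hat a_0-a_0)\,\omega&=(\hat b_0-b_0)P+\hat b_0(\hat p-p).
\end{aligned}\tag{13}
$$
By Lemma 4, $E_d'$ and $I_q$ are linearly independent. So are $\omega$, $P$ and $1$, because $P$ does not involve $\omega$ and has the nonzero gradient $c$. All the differences in (13) are therefore zero. This proves (i).

*Step 4: the derivative of the residual is injective.* Let tildes denote first-order variations about the true vector, and suppose $\tilde\varepsilon=0$. Then $\dot{\tilde\delta}=\tilde\omega$ and
$$
\begin{aligned}
\dot{\tilde\omega}&=-a_0\tilde\omega-\tilde a_0\omega+\tilde b_0P+b_0(\tilde p-\tilde R|I|^2),\\
\dot{\tilde E}&=-a_2\tilde E-\tilde a_2E_d'+\tilde b_2I_q-b_2I_d\tilde\delta,
\end{aligned}\tag{14}
$$
where $\tilde E=\rho\tilde\delta-\mathrm{Im}(\tilde ZI\bar z)$. The second equation reads $\rho\tilde\omega+s_1\tilde\delta=s_2$, with
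$$
s_1=L\rho+a_2\rho+b_2I_d,\qquad
s_2=(L+a_2)\,\mathrm{Im}(\tilde ZI\bar z)-\tilde a_2E_d'+\tilde b_2I_q.
$$

This equation and its time derivative form a linear system for $(\tilde\omega,\tilde\delta)$ over $\mathcal F_2$. Its determinant is $\rho Ls_1-s_1(L\rho-a_0\rho+s_1)$. It is nonzero, because the coefficient of $e_1$ is $\rho\,\partial_q\rho/T_{d0}'$. By (∗), first $\tilde\omega$ and then $\tilde\delta$ are algebraic over $\mathcal F_0$. Comparing the coefficients of $e_0$ and using (8), we find that $\tilde\delta\in\mathcal F_0$ and, near the equilibrium,
$$\tilde\delta=\mathrm{Im}(\bar z\,\tilde Bz),\qquad \tilde B=\tilde Z(Z_s+Z)^{-1}.$$

As in Step 3, the powers of $\omega$ in (14) give $\partial_\delta^2\tilde\delta=0$ and $\partial_\delta\tilde E=0$. Write $\tilde Bz=\beta_1z+\beta_2\bar z$. The first condition forces $\beta_2=0$, and then
$$\tilde E=E_d'\,\mathrm{Re}\,\beta_1+\mathrm{Im}(\beta_1E_s\bar z).$$
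The second condition now forces $\beta_1=0$. Thus $\tilde Z$, $\tilde\delta$, $\tilde\omega$ and $\tilde E$ vanish. By (14) and the linear independence used in Step 3, so do the other variations.

*Step 5: measurement errors.* The map $\hat\vartheta\mapsto\varepsilon\in L^2$ is smooth, and it only changes sign when the angle is shifted by $\pi$. By (i), Step 4 and compactness, the distance from a candidate to the true vector, modulo $\pi$, is at most $C_1\|\varepsilon\|$, where $\varepsilon$ is computed from exact data.

By (10), errors of size $\epsilon\le1$ change the residual by at most $C_2\epsilon$, uniformly on the compact set. The exact residual of a minimizer therefore has norm at most $2C_2\epsilon$. This proves (ii) with $C=2C_1C_2$. ∎

*Remark 3.* Some motion is necessary. Constant data fit every value of $X_q$, with the rotor axis along $V+(R+jX_q)I$.

## VI. Examples

**A. A system that satisfies the assumptions.** Connect a generator with $R=0$ to an infinite bus $E_s>0$ through a reactance $X_s>0$. Let $P_m$ be constant, and let three first-order lags in cascade lead from the voltage error to $E_f$. Assumption 3 holds, and
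$$
I_d=\frac{E_q'-E_s\cos\delta}{X_d'+X_s},\qquad
I_q=\frac{E_s\sin\delta-E_d'}{X_q'+X_s},\qquad
P_t=E_s(I_q\cos\delta+I_d\sin\delta).
$$
Suppose $0<\delta^*<\pi/2$ and $V_q^*\ne0$. The graph of $J$ then contains the cycles $\omega\to\delta\to E_q'\to\omega$ and $\omega\to\delta\to E_d'\to\omega$, and a cycle through $E_q'$ and the three lags. It is strongly connected. If $J$ is nonsingular, this persists under small losses, and the Appendix gives Assumption 1 for almost all time constants.

**B. Assumption 2 cannot be dropped.** For an unloaded salient machine with constant internal voltage on an infinite bus,
$$P=-k_1\sin\delta+k_2\sin\delta\cos\delta.$$
Take $k_1>k_2>0$, so that Assumption 1 holds at $\delta^*=0$. If $b_0k_1^2=a_0^2k_2$, substitution shows that the curve
$$\omega=-\frac{b_0k_1}{a_0}\sin\delta$$
is invariant. It carries a transient along which $\mathrm{col}(\omega,\sin\delta)$ is not IE. The eigenvalues are $-a_0k_2/k_1$ and $-a_0(1-k_2/k_1)$. They are rationally independent when $k_2/k_1$ is irrational, so nonresonance alone does not yield Proposition 1.

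**C. Assumption 1 cannot be dropped.** Let two other machines be identical, operate in parallel and share the same equilibrium state. If they start from equal states, the difference of their speeds is a nonzero signal that vanishes for all time, whatever $H$ and $D$ are.

**D. A regressor that is never exciting.** For $R=0$, the regressor given explicitly in [1, Proposition 2] simplifies to $\psi_2=|I|^2\,\mathrm{col}(1,1,0)$. The regression equation then reduces to $\sin^2\theta_0+\cos^2\theta_0=1$. So the IE hypothesis of the first observer in [1] cannot hold in that case. Both alternatives of Proposition 2(i) thus occur, and they are told apart from the model alone.

## VII. Concluding Remarks and Future Research

For systems without fixed modes, and for almost all values of one inertia and one damping, we have obtained two results.

**E1.** Every transient excites every polynomial regressor that the model allows to be excited.

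**E2.** Under Assumption 3, every transient determines the rotor axis, the speed, the stator resistance and the mechanical and quadrature-axis parameters of the monitored generator. The field voltage is not measured, and the mechanical power is needed only up to an offset.

These results assume an exact model structure and continuous-time data. The constants in Propositions 2 and 4 are not explicit, and a small or short transient may be very poorly conditioned. The minimization in Proposition 4 is nonconvex, and no numerical study has been carried out. Three questions remain open: explicit lower bounds on the excitation, a recursive solution of P3, and the extension of Proposition 1 to solutions that stay away from the equilibria, such as limit cycles.

## Appendix: Genericity of Assumption 1

**Lemma 5.** *Let $J$ be nonsingular, with a strongly connected graph. For almost every positive diagonal matrix $T$, the matrix $T^{-1}J$ has no eigenvalue in common with the submatrix obtained by deleting its first row and column.*

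With an infinite bus as reference, and after rescaling the speeds, such a scaling of the rows amounts to a change of inertias, dampings, time constants and speed feedback gains. It does not move the equilibrium. The link between connectivity and factorization used below is classical [24].

*Proof.* Let $Y=\mathrm{diag}(y_1,\dots,y_N)$, $q(y)=\det(Y-J)$ and $q_1=\partial q/\partial y_1$.

Suppose $q$ and $q_1$ have a nonconstant common factor. It does not involve $y_1$, and it involves some $y_l$ with $l\neq1$. Since $q$ has degree one in $y_l$, the complementary factor does not involve $y_l$. With $G=(Y-J)^{-1}$, this gives
$$0=\frac{\partial^2\log q}{\partial y_1\,\partial y_l}=-G_{1l}G_{l1}.$$
The expansion of $G_{1l}$ in powers of $1/y_1,\dots,1/y_N$ is a sum over walks in the graph. A shortest path is determined by its set of vertices, so its monomial cannot cancel. Thus $G_{1l}\neq0$, and likewise $G_{l1}\ne0$, a contradiction.

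The set $\{q=q_1=0\}\subset\mathbb C^N$ therefore has dimension at most $N-2$. The lines through the origin that meet it lie in a proper algebraic set. A common eigenvalue $s$ is nonzero and gives the common zero $y=s\,(T_{11},\dots,T_{NN})$. So the diagonal of $T$ lies in that algebraic set, whose real points have measure zero. ∎
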